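# From State-wise to Trajectory Comparisons: The Complexity of Learning with Adversarial Preference Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In preference-based reinforcement learning, a user compares two trajectories, and the answer is usually modeled by the Bradley–Terry rule applied to their returns. This paper asks how many comparisons are needed when the user's reward function changes across episodes. We consider tabular MDPs with $H$ steps, $S$ states, $A$ actions, unknown transitions, and rewards of at most $B/H$ per step. Regret is measured against the Borda winner or the von Neumann winner. Under mild conditions on the parameters, we show that the number of episodes needed for average regret $\varepsilon$ is
$$\exp\Big(\tilde\Theta\big(\min\{H,\ e^{B/2}\log(1/\varepsilon)\}\big)\Big),$$
where $\tilde\Theta$ hides factors polynomial in $\log(SA)$. For bounded $B$, quasi-polynomially many comparisons therefore suffice in every MDP, although no regret bound of the form $\mathrm{poly}(S,A,H)\,T^{1-\Omega(1)}$ is possible over $T$ episodes. The dependence on $B$ is doubly exponential, even for i.i.d. users and known transitions. The doubly exponential growth comes from the complex poles of the logistic function and disappears under the Thurstone model.

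## 1 Introduction

Preference-based reinforcement learning replaces numerical rewards by comparisons of trajectories (Christiano et al., 2017). In the standard Bradley–Terry model, the user has a reward function, and the probability of preferring one trajectory to another is the logistic function of the difference of their returns. If a single reward function generates all comparisons, then polynomially many of them suffice to learn a near-optimal policy of a tabular MDP (Saha et al., 2023; Wang et al., 2023; Zhan et al., 2024).

In applications, different comparisons come from different users. The aggregated preferences then need not follow any reward function, and they can be cyclic. Two targets remain well defined. The *Borda winner* maximizes the win probability against a reference policy, and it is what fitting a single reward model implicitly pursues (Siththaranjan et al., 2024). The *von Neumann winner* is not beaten by any policy (Dudík et al., 2015), and it is the target of Nash learning from human feedback (Munos et al., 2024).

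Tsuchiya, Ito, and Luo (2025) obtained polynomial regret bounds for MDPs with adversarial preferences when two arms are compared at each visited state. They left trajectory comparisons and von Neumann winners open. This paper asks what it costs to learn either winner from trajectory comparisons when the user keeps changing.

**Table 1.** Number of episodes needed for accuracy $\varepsilon\ge e^{-H}$. The second row concerns the expected return, and the other rows concern win probabilities.

| Comparisons | Users | Episodes | Result |
|---|---|---|---|
| State-wise | adversarial | $\mathrm{poly}(S,A,H,1/\varepsilon)$ | Tsuchiya et al. (2025) |
| Trajectories, Bradley–Terry | fixed | $\mathrm{poly}(S,A,H,e^B,1/\varepsilon)$ | Zhan et al. (2024) |
| Trajectories, Bradley–Terry | adversarial | $\exp\tilde O(\min\{H,e^{B/2}\log(1/\varepsilon)\})$ | Theorem 3 |
| Trajectories, Bradley–Terry | i.i.d. | $\exp\tilde\Omega(\min\{H,e^{B/2}\log(1/\varepsilon)\})$ | Theorems 4 and 5 |
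| Trajectories, Thurstone | adversarial | $\exp\tilde O(\mathrm{poly}(B)\log(1/\varepsilon))$ | Theorem 3 |

### 1.1 Contributions of this paper

We determine the logarithm of the number of episodes needed, for both winners, up to polylogarithmic factors (Theorem 5).

Our algorithm works with unknown transitions and an adaptive adversary, and it competes with all history-dependent policies. Its regret is $O(T^{1-\alpha})$ with $\alpha=e^{-B/2}/\mathrm{poly}(B,\log(SA))$ (Theorem 3). The difficulty is that a win probability is not a sum over steps, and that each user provides only one bit. We overcome this with a reconstruction formula. It recovers the win probability of any trajectory from those of trajectories that are required to meet it at only a few positions. The coefficients depend on neither the MDP nor the user.

We then prove a matching lower bound (Theorem 4). It holds for i.i.d. users, a known MDP with two states per layer, and preferences over policies that are transitive. It rules out regret $\mathrm{poly}(S,A,H)\,T^{1-\Omega(1)}$ already for $B=1$. For $B=2\log H$ and $A\ge B$, it shows that the regret is linear for $\exp(\Omega(H/\log^2H))$ episodes, whereas the problem with a fixed user has polynomial complexity.

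Finally, the same algorithm needs only quasi-polynomially many episodes for $B=O(\log H)$ under the Thurstone model, whose link is the Gaussian distribution function. These two choice models are often treated as interchangeable, but with changing users they are separated almost exponentially.

### 1.2 Related work

The closest work is that of Han et al. (2021) on adversarial combinatorial bandits with a nonlinear link. For subsets of $K$ out of $N$ arms and a link that is not a low-degree polynomial, they show that the minimax regret is of order $\sqrt{N^KT}$, with constants depending on $K$. Thus it was known that a nonlinear link can destroy the benefit of additive structure. Their result does not determine the number of rounds needed for a given accuracy when $K$, which corresponds to our $H$, is large. Cesa-Bianchi and Papini (2026) prove linear regret for several models of adversarial subset selection with winner feedback.

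When losses are observed, adversarial MDPs with unknown transitions have minimax regret $\tilde\Theta(H\sqrt{SAT})$ for large $T$ (Li and Tsuchiya, 2026). Polynomial $\sqrt T$ bounds persist when only the total loss is observed (Cohen et al., 2021). Wang et al. (2023) learn von Neumann winners under structural assumptions on a fixed preference. The reduction of von Neumann winners to no-regret learning is standard (Dudík et al., 2015; Swamy et al., 2024).

Several of our tools come from other areas. Extrapolation through a logarithmic conformal map is Barvinok's (2016) interpolation method. Related complex-analytic arguments appear in population recovery (Polyanskiy et al., 2017), and Trefethen (2020) quantifies the loss of accuracy in continuation along a strip. Guessing midpoints of a path recursively appears in Chekuri and Pál (2005). Our lower bound combines moment matching, as in Wu and Yang (2016) and Han et al. (2021), with the difficulty of exploring a flat ridge function (Rajaraman et al., 2024).

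## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb 1[\cdot]$ for an indicator, and $\mathrm{TV}$ for total variation distance. Logarithms are natural unless a base is shown. We set $N=SA$ and $L=\lceil\log_2(2H)\rceil$. A tilde on $O$, $\Omega$, or $\Theta$ hides factors polynomial in $\log N$.

**Tabular MDPs.** The $S$ states are divided into nonempty layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$. There are $A\ge2$ actions, so $N\ge 2H+2$. The kernel $P(\cdot\mid s,a)$ is supported on the layer after that of $s$. A trajectory is a sequence $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$.

**Policies.** A policy is a probability distribution over deterministic history-dependent decision rules, and $\Pi$ is the set of all policies. We write $P^\pi$ for the law of the trajectory under $P$ and $\pi$.

## 3 Trajectory comparisons and regret

**Preference model.** Fix a known $B\ge1$. A reward function $r$ maps state-action pairs to $[0,1]$, and its return is
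$$R(\tau)=\frac BH\sum_{h=0}^{H-1}r(s_h,a_h)\in[0,B].$$
The link $\sigma$ is the Bradley–Terry link $\sigma(y)=1/(1+e^{-y})$, unless we specify the Thurstone link.

> **Protocol.** In episode $t=1,\dots,T$:
> 1. The adversary picks a hidden reward function $r_t$, possibly using the earlier episodes. Let $R_t$ be its return.
> 2. The learner picks $\pi_t,\pi_t'\in\Pi$ and sees independent trajectories $\tau_t\sim P^{\pi_t}$ and $\tau_t'\sim P^{\pi_t'}$.
> 3. The learner sees one bit $o_t$, which equals $1$ with probability $\sigma(R_t(\tau_t)-R_t(\tau_t'))$.

**Regret.** Let $\mathsf P_t(\pi,\pi')=\mathbb E\,\sigma(R_t(\tau)-R_t(\tau'))$ for independent $\tau\sim P^\pi$ and $\tau'\sim P^{\pi'}$. Fix a known reference policy $\pi_{\rm ref}$, such as the uniform policy. The Borda regret and the von Neumann regret are
$$\mathrm{Reg}^{\rm B}_T=\max_{\pi\in\Pi}\sum_{t=1}^T\Big(\mathsf P_t(\pi,\pi_{\rm ref})-\frac{\mathsf P_t(\pi_t,\pi_{\rm ref})+\mathsf P_t(\pi_t',\pi_{\rm ref})}2\Big),$$
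$$\mathrm{Reg}^{\rm vN}_T=\max_{\pi\in\Pi}\sum_{t=1}^T\Big(\frac{\mathsf P_t(\pi,\pi_t)+\mathsf P_t(\pi,\pi_t')}2-\frac12\Big).$$
Every statement about $\mathrm{Reg}_T$ holds for each of the two. Let $T^*(\varepsilon)$ be the least $T_0$ such that, for every $T\ge T_0$, some algorithm guarantees $\mathbb E[\mathrm{Reg}_T]\le\varepsilon T$ on all instances with parameters $(S,A,H,B)$.

**Relation to returns.** We measure win probabilities because the average return is not identifiable from one comparison per user. Gölz et al. (2025) show that, for large $B$, only a fraction $(2+o(1))/B$ of the optimal average return can be guaranteed, and that the von Neumann winner attains this fraction.

## 4 Learning from pinned trajectories

This section presents Algorithm 1. We first describe its components and then state its regret bound.

### 4.1 Algorithm design

**Pins.** We view a trajectory as a path with positions $0,\dots,2H$. Its node at position $2h$ is $s_h$, and its node at position $2h+1$ is $(s_h,a_h)$. A *pin set* is a set $U$ of positions containing $0$ and $2H$. Its *gaps* are the intervals between its consecutive elements. Let $\tau_U$ be the sequence of nodes of $\tau$ at the positions in $U$, and let $U_{\rm all}$ be the set of all positions.

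**Reconstruction from few pins.** Consider a real function $\rho$ on the intervals $I=[i,j]$ of positions with $i<j$, and write $|I|=j-i$. We call $\rho$ *admissible* if
$$\Big|\rho(I)-\sum_l\rho(I_l)\Big|\le\frac{B|I|}{2H}\tag{1}$$
whenever $I$ is divided into consecutive intervals $I_1,I_2,\dots$. Let $\rho(U)$ be the sum of $\rho$ over the gaps of $U$. In our application, $\rho(U)$ is the return of a path that meets a target trajectory at the positions in $U$.

For $\varepsilon\in(0,1/2]$, set
$$n_\varepsilon=\begin{cases}e^{B/2}\,(B+\log(1/\varepsilon))&\text{for the Bradley–Terry link},\\ B^2+\log(1/\varepsilon)&\text{for the Thurstone link}.\end{cases}$$

**Lemma 1.** *There are an integer $k\ge3$ with*
$$k=O\big(\min\{H,\ n_\varepsilon BL\log(2BL)\}\big)\tag{2}$$
*and real coefficients $(c_U)_{|U|\le k}$ with $|c_U|\le(2H+2)^k$ such that, for every admissible $\rho$ and every $y\in\mathbb R$,*
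$$\Big|\sigma(y+\rho(U_{\rm all}))-\sum_{|U|\le k}c_U\,\sigma(y+\rho(U))\Big|\le\varepsilon .$$

**Probing policies.** Fix a kernel $\hat P$, which will be an estimate of $P$. For nodes $u,u'$ with $u$ at the earlier position, let $p(u,u')$ be the largest probability of reaching $u'$ from $u$ under $\hat P$. By dynamic programming, one deterministic Markov policy $\pi^{u'}$ attains this for all $u$.

Let $\mathcal X$ be the set of node sequences $x=(x_i)_{i\in U}$ over all pin sets $U=U(x)$ of size at most $k$. There are at most $2N$ nodes, so $|\mathcal X|\le(2N+1)^k\le N^{2k}$. At each state, the *probing policy* $\pi_x$ follows $\pi^{u'}$, where $u'$ is the first node of $x$ at a later position. Under $\hat P$, it visits all nodes of $x$ with probability $p(x)$, the product of $p(u,u')$ over consecutive nodes of $x$.

**Reduction to online linear optimization.** Define the features
$$\phi^\pi(x)=\frac{\hat P^\pi(\tau_{U(x)}=x)}{p(x)},\qquad x\in\mathcal X,$$
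with $0/0=0$. Whatever the history at $u$, no policy reaches $u'$ with probability above $p(u,u')$. Hence $\mathcal K=\{\phi^\pi:\pi\in\Pi\}$ is a convex polytope in $[0,1]^{\mathcal X}$. Win probabilities are nearly linear in these features.

**Lemma 2.** *For every reward function, every $y\in\mathbb R$, and every $\pi\in\Pi$,*
$$\Big|\mathbb E_{\hat P^\pi}\sigma(y+R(\tau))-\sum_{x\in\mathcal X}\phi^\pi(x)\,c_{U(x)}\,\mathbb E_{\hat P^{\pi_x}}\big[\mathbb 1[\tau_{U(x)}=x]\,\sigma(y+R(\tau))\big]\Big|\le\varepsilon .$$

When $-y$ is the return of the opposing trajectory, each expectation in the sum can be estimated from a single comparison. The algorithm feeds these estimates to online gradient ascent (Zinkevich, 2003).

**Unknown transitions.** The algorithm obtains $\hat P$ in an initial phase that follows Kearns and Singh (2002). A state-action pair is *known* once it has been visited $n_0$ times. At a known pair, $\hat P$ is the empirical distribution of the first $n_0$ successors. At any other pair, it is uniform on the next layer.

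> **Algorithm 1.** Learning from pinned trajectories
>
> **Input:** $\varepsilon$ and $T$. Take $k$ and $(c_U)$ from Lemma 1. Set $\delta=\varepsilon N^{-3k}$, $n_0=\lceil N^5/\delta^4\rceil$, and $\eta=N^k\delta/\sqrt T$.
>
> **Phase 1.** While some policy visits an unknown pair with probability above $\delta/2$ under $\hat P$, play two copies of it and update $\hat P$ with the first trajectory.
>
> **Phase 2.** Freeze $\hat P$ and start from any point of $\mathcal K$. In each remaining episode $t$, with current point $\phi_t$:
> 1. Choose a policy $\mu_t$ with $\phi^{\mu_t}=\phi_t$. Set $\mu_t'=\pi_{\rm ref}$ for the Borda regret and $\mu_t'=\mu_t$ for the von Neumann regret.
> 2. With probability $1-\varepsilon$, play $(\mu_t,\mu_t)$ and set $\hat g_t=0$.
> 3. Otherwise, draw $x$ uniformly from $\mathcal X$ and play $(\pi_x,\mu_t')$. Let $\hat g_t$ be zero except for $\hat g_t(x)=\varepsilon^{-1}|\mathcal X|\,c_{U(x)}\,\mathbb 1[(\tau_t)_{U(x)}=x]\,o_t$.
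> 4. Let $\phi_{t+1}$ be the Euclidean projection of $\phi_t+\eta\hat g_t$ onto $\mathcal K$.

### 4.2 Regret upper bounds

The following theorem and the two lemmas above are proved in Appendix A.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$ and let $k$ be as in (2). For either link, Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}_T]\le10\varepsilon T$ whenever $T\ge N^{18k}/\varepsilon^6$. In particular, for the Bradley–Terry link and every $T$, a suitable $\varepsilon$ gives*
$$\mathbb E[\mathrm{Reg}_T]\le10\,T^{1-\alpha},\qquad \alpha=\Omega\Big(\frac{e^{-B/2}}{B^2L\log(2BL)\log N}\Big).$$

**Technical and proof overview.** A natural attempt is to replace $\sigma$ by a polynomial of degree $n$ and run a linear bandit algorithm on about $N^n$ features. The approximation error decays geometrically in $n$. However, generic linear estimation multiplies this error by the square root of the dimension (Lattimore et al., 2020), which grows much faster. Lemma 1 avoids this by controlling the error of the estimator for $\sigma$ itself.

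We divide the positions into $m$ blocks and pin the block boundaries. Within each block, we follow the target trajectory with probability $z$ and a default path otherwise. The win probability $F(z)$ of this hybrid is a polynomial in $z$, and we want $F(1)$.

For small $z$, few blocks follow the target. An expansion over recursively chosen midpoints then converges geometrically, so few pins determine $F(z)$. It remains to extrapolate to $z=1$. The nearest poles of $\sigma$ are at $\pm i\pi$, and accordingly $F$ is bounded within distance about $\pi/B$ of $[0,1]$. Continuation through this narrow region multiplies the number of digits required by about $e^{B/2}$. The Thurstone link has no poles and avoids this factor.

## 5 Regret lower bound

This section shows that the factor $e^{B/2}$ is necessary for the Bradley–Terry link. The proofs are in Appendix B.

**Theorem 4.** *There is a universal constant $c>0$ with the following property. Let $S\ge2H$, and put $\beta=B(1-1/H)(1-1/A)$. Let $k$ and $T$ be positive integers with*
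$$T\le\Big(\frac{cH}{B^2k}\Big)^{k/2}.$$
*For every algorithm, there is an instance with a known kernel, in which $r_t$ is drawn i.i.d. from $k+2$ reward functions, such that*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac T{32}\exp\big(-40k\,e^{-\beta/2}\big).$$

For fixed $B$ and $k$, and for large $H$, the regret is linear up to $T=H^{k/4}$. Since $k$ is arbitrary, no bound of the form $\mathrm{poly}(S,A,H)\,T^{1-\Omega(1)}$ can hold.

For $B\le\min\{A,2\log H\}$, take $k=\lceil\log T\rceil$. Together with Theorem 3, this shows that the minimax regret is $T^{1-\tilde\Theta(e^{-B/2})}$, up to constant factors, for $2\le T\le\exp(\lfloor cH/(e^2B^2)\rfloor)$. In terms of the number of episodes, we obtain our main result.

**Theorem 5.** *There are universal constants $H_0$ and $\varepsilon_0>0$ such that the following holds for the Bradley–Terry link. If $H\ge H_0$, $S\ge2H$, $A\ge\min\{B,2\log H\}$, and $e^{-H}\le\varepsilon\le\varepsilon_0$, then*
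$$\log T^*(\varepsilon)=\tilde\Theta\big(\min\{H,\ e^{B/2}\log(1/\varepsilon)\}\big).$$
*The same holds if the kernel is known, the rewards are i.i.d., or both.*

**Proof overview.** The first transition leads to an active chain or an idle chain with equal probability. On the active chain, the return depends on the fraction $u$ of actions that match a hidden sequence. Half of the users like this sequence and half dislike it, so a comparison of two active trajectories is a fair coin. On the idle chain, each user has a constant return.

Only comparisons across the chains are informative, and their bias is a function $f(u)$. We choose the idle returns so that $f$ vanishes to order $k$ at $u=1/A$, where an uninformed learner's trajectories concentrate. Chebyshev's formula for the best polynomial approximation of a simple pole shows that $|f(1)|$ can nevertheless be as large as $\frac14\exp(-O(ke^{-\beta/2}))$.

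## 6 Conclusion and future work

We characterized the number of Bradley–Terry trajectory comparisons needed to learn Borda and von Neumann winners from changing users, up to polylogarithmic factors in the exponent.

Several questions remain. First, these factors leave open whether the complexity is polynomial or only quasi-polynomial in $N$ when $B$ and $\varepsilon$ are both fixed. Second, our upper bound is statistical, and we do not have an efficient projection onto $\mathcal K$. Third, the upper bound uses the per-step bound $B/H$, and does not cover rewards that are bounded only through their total. Finally, our lower bound uses the fact that each user answers once, and the value of several answers per user is unknown.

## A Deferred proofs for the upper bound

### A.1 Properties of the links

Both links have a classical sine transform,
$$\sigma(y)=\frac12+\int_0^\infty\sin(\omega y)\,W(\omega)\,d\omega,\tag{3}$$
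where $W(\omega)=1/\sinh(\pi\omega)$ for Bradley–Terry and $W(\omega)=e^{-\omega^2/2}/(\pi\omega)$ for Thurstone. Both also satisfy
$$\sup_{y\in\mathbb R}|\sigma^{(j)}(y)|\le j!\qquad(j\ge1).\tag{4}$$
For Bradley–Terry, this is Cauchy's estimate, since $|\sigma|\le1$ on $\{|\mathrm{Im}\,y|\le\pi/2\}$. For Thurstone, differentiate (3) and use $e^{-\omega^2/2}\le e^{1/2-\omega}$.

### A.2 Extrapolation

Given real numbers $y,\Delta_1,\dots,\Delta_m$ with $\sum_l|\Delta_l|\le B$, define the polynomial
$$F(z)=\sum_{J\subseteq[m]}z^{|J|}(1-z)^{m-|J|}\,\sigma\Big(y+\sum_{l\in J}\Delta_l\Big).\tag{5}$$

**Lemma 6.** *There are $n=O(n_\varepsilon)$, points $z_0,\dots,z_n\in[0,1/(30BL)]$, and real weights $\lambda_0,\dots,\lambda_n$ with $\sum_j|\lambda_j|\le(330BL)^n$ such that every $F$ of the form (5), for every $m$, satisfies*
$$\Big|F(1)-\sum_{j=0}^n\lambda_jF(z_j)\Big|\le\frac\varepsilon2 .$$

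*Proof.* **Growth in the complex plane.** Let $d(z)$ be the distance from $z\in\mathbb C$ to $[0,1]$, and put
$$E_\omega(z)=\prod_{l=1}^m\big(1+z(e^{i\omega\Delta_l}-1)\big).$$
For $z\in[0,1]$, each factor has modulus at most one. For general $z$, the $l$-th factor therefore has modulus at most $1+d(z)|\omega\Delta_l|$. It also differs from $1$ by at most $|z\omega\Delta_l|$. Telescoping gives $|E_\omega(z)-1|\le|z\omega|Be^{d(z)|\omega|B}$. By (3),
$$F(z)-F(0)=\int_0^\infty\frac{e^{i\omega y}(E_\omega(z)-1)-e^{-i\omega y}(E_{-\omega}(z)-1)}{2i}\,W(\omega)\,d\omega ,$$
and hence
$$|F(z)|\le1+|z|B\int_0^\infty e^{d(z)\omega B}\,\omega W(\omega)\,d\omega.\tag{6}$$

**A conformal map.** For each link, we construct a function $\psi$ holomorphic near the closed unit disk, and numbers $\theta\in(0,1/2]$ and $M$, such that
$$\psi(1-\theta)=1,\qquad 0\le\psi(w)\le2w\ \text{ on }[0,1/2],\qquad |F(\psi(w))|\le M\ \text{ for }|w|\le1.\tag{7}$$

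For Thurstone, take $\psi(w)=2w$ and $\theta=1/2$. Then (6) and $d(z)\le|z|\le2$ give $M=3Be^{2B^2}$.

For Bradley–Terry, let $Q=e^{B/2+1}$ and take
$$\psi(w)=-\frac{\log\zeta(w)}{\log Q},\qquad \zeta(w)=1-\Big(1-\frac1{2Q}\Big)w,\qquad\theta=\frac1{2Q-1}.$$
The first two conditions in (7) are immediate. For the third, let $|w|\le1$. Then $\mathrm{Re}\,\zeta\ge1/(2Q)$, and $\mathrm{Re}\,\zeta\ge|\zeta|^2/2$ because $|\zeta-1|\le1$.

If $1/Q\le|\zeta|\le1$, the distance from $-\log\zeta$ to $[0,\log Q]$ is $|\arg\zeta|\le\pi/2$. Otherwise $|\zeta|$ lies in $[1/(2Q),1/Q)$ or in $(1,2]$. In both cases $|\arg\zeta|\le\pi/3$, so the distance is at most $(\log^22+\pi^2/9)^{1/2}<\pi/2$. Consequently, $d(\psi(w))\le\pi/(B+2)$ and $|\psi(w)|\le3$.

Now use $\omega/\sinh(\pi\omega)\le(2\omega+1/\pi)e^{-\pi\omega}$ and $2\pi/(B+2)\ge2/B$ in (6). This yields
$$|F(\psi(w))|\le1+3B\int_0^\infty(2\omega+1/\pi)e^{-2\omega/B}\,d\omega\le3B^3=:M.$$

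**Interpolation.** Let $n=\lceil\theta^{-1}\log(2M/(\theta\varepsilon))\rceil$, which is $O(n_\varepsilon)$ for both links. Put $w_*=1-\theta$ and, for $j=0,\dots,n$,
$$w_j=\frac j{60BLn},\qquad z_j=\psi(w_j),\qquad\lambda_j=\prod_{l\ne j}\frac{w_*-w_l}{w_j-w_l}.$$
By (7), $z_j\in[0,1/(30BL)]$. Hermite's formula for the error of Lagrange interpolation gives
$$F(1)-\sum_j\lambda_jF(z_j)=\frac1{2\pi i}\oint_{|w|=1}\frac{F(\psi(w))}{w-w_*}\prod_{j=0}^n\frac{w_*-w_j}{w-w_j}\,dw .$$
Each factor of the product has modulus at most $(w_*-w_j)/(1-w_j)\le w_*$. The error is thus at most $(M/\theta)e^{-\theta n}\le\varepsilon/2$. Finally,
$$\sum_j|\lambda_j|\le\sum_{j=0}^n\frac{(60BLn)^n}{j!\,(n-j)!}=\frac{(120BLn)^n}{n!}\le(330BL)^n.\qquad\square$$

### A.3 Reconstruction (Proof of Lemma 1)

Take $n,z_j,\lambda_j$ from Lemma 6 and set
$$\Lambda=(330BL)^n,\qquad q=\lceil\log_2(4\Lambda/\varepsilon)\rceil,\qquad m=\lceil4BLq\rceil,\qquad k=\min\{2H+1,\lceil7BLq\rceil\}.$$
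This $k$ satisfies (2). If $k=2H+1$, take $c_{U_{\rm all}}=1$ and all other coefficients zero. We may therefore assume $k=\lceil7BLq\rceil\le2H$, so that $m\le2H$. Write $\chi(U)=\sigma(y+\rho(U))$.

**Blocks and midpoints.** Divide $[0,2H]$ into $m$ blocks with integer lengths between $1$ and $4H/m$. Let $U_0$ be the set of their endpoints. Halve each block recursively, rounding midpoints down, until all intervals have length one. Every position $v\notin U_0$ is then the midpoint of exactly one interval $I_v$ of the recursion. Inclusion of these intervals orders the positions outside $U_0$ as a forest with at most $L$ levels.

Call $U\supseteq U_0$ *closed* if it contains the ancestors of each of its elements. Its *tips* are the elements of $U\setminus U_0$ with no descendant in $U$. A closed set is determined by its tips. If it has at most $q$ tips, its size is at most $m+1+qL\le k$.

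Let $d_v=\rho(I_v')+\rho(I_v'')-\rho(I_v)$, where $I_v'$ and $I_v''$ are the two halves of $I_v$. For every closed $U$, telescoping and (1) give
$$\rho(U)=\rho(U_0)+\sum_{v\in U\setminus U_0}d_v,\qquad|d_v|\le\frac{B|I_v|}{2H}.\tag{8}$$

**Expansion over closed sets.** For closed $U$, define
$$\hat\chi(U)=\sum_{D\subseteq\mathrm{tips}(U)}(-1)^{|D|}\chi(U\setminus D).$$
For every closed $V$, we have the Möbius inversion formula
$$\chi(V)=\sum_{U\subseteq V,\ U\text{ closed}}\hat\chi(U).\tag{9}$$
To check it, fix a closed $V'\subseteq V$. The coefficient of $\chi(V')$ on the right is $\sum_D(-1)^{|D|}$, where $D$ ranges over the sets of elements of $V\setminus V'$ whose ancestors all lie in $V'$. Such an element exists unless $V'=V$, so the coefficient is $\mathbb 1[V'=V]$.

If $U$ has $j\ge1$ tips, then by (8), $\hat\chi(U)$ is a mixed finite difference of $\sigma$ of order $j$, with steps $d_v$. Hence (4) gives
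$$|\hat\chi(U)|\le j!\prod_{v\in\mathrm{tips}(U)}|d_v|.\tag{10}$$

**Hybrids with few target blocks.** For $J\subseteq[m]$, let $V_J$ consist of $U_0$ and all positions of the blocks in $J$. Let $\chi_J$ be the sum in (9) for $V=V_J$, restricted to sets with at most $q$ tips.

Suppose that $|J|\le q$. The intervals at one level of the forest do not overlap, so
$$\sum_{v\in V_J\setminus U_0}|d_v|\le\frac B{2H}\cdot L\cdot q\cdot\frac{4H}m\le\frac12 .$$
By (10), the sets with exactly $j$ tips contribute at most $2^{-j}$ to (9). Therefore
$$|\chi(V_J)-\chi_J|\le2^{-q}.\tag{11}$$

**Combining the two steps.** By (1), $\rho(V_J)=\rho(U_0)+\sum_{l\in J}\Delta_l$ for numbers $\Delta_l$ with $\sum_l|\Delta_l|\le B$. Hence
$$F(z)=\sum_Jz^{|J|}(1-z)^{m-|J|}\chi(V_J)$$
has the form (5), and $F(1)=\chi(U_{\rm all})$. Define
$$\tilde F(z)=\sum_{|J|\le q}z^{|J|}(1-z)^{m-|J|}\chi_J .$$
Let $0\le z\le1/(30BL)$. Since $m\le5BLq$, a binomial variable with parameters $(m,z)$ exceeds $q$ with probability at most $(emz/q)^q\le2^{-q}$. Together with (11), this gives $|F(z)-\tilde F(z)|\le2^{1-q}$. By Lemma 6,
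$$\Big|\chi(U_{\rm all})-\sum_j\lambda_j\tilde F(z_j)\Big|\le\frac\varepsilon2+\Lambda2^{1-q}\le\varepsilon .$$

The sum $\sum_j\lambda_j\tilde F(z_j)$ is a linear combination of values $\chi(U)$ with $|U|\le k$. Its coefficients $c_U$ depend on neither $\rho$ nor $y$. Each $\chi_J$ expands into at most $(2H+1)^q2^q$ signed terms, and $\Lambda\le2^q$. Thus $\sum_U|c_U|\le(8H+4)^q\le(2H+2)^k$. $\square$

### A.4 Linearization (Proof of Lemma 2)

For nodes $u,u'$ with $p(u,u')>0$, a *bridge* from $u$ to $u'$ is the path generated by $\pi^{u'}$ and $\hat P$ from $u$, conditioned on reaching $u'$. By the Markov property, the trajectory of $\pi_x$ conditioned on visiting all nodes of $x$ is a concatenation of independent bridges.

Draw $\tau^*\sim\hat P^\pi$. For each interval $I=[i,j]$, independently draw a bridge between the nodes of $\tau^*$ at positions $i$ and $j$. Let $\rho(I)$ be $B/H$ times the total reward of this bridge at the odd positions in $(i,j]$.

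Two paths over $I$ with the same end nodes can differ in reward only at interior odd positions. There are at most $|I|/2$ of these, so $\rho$ is admissible. Moreover, $\rho(U_{\rm all})=R(\tau^*)$, and for each pin set $U$ of size at most $k$,
$$\mathbb E\,\sigma(y+\rho(U))=\sum_{x:\,U(x)=U,\ p(x)>0}\hat P^\pi(\tau_U=x)\,\frac{\mathbb E_{\hat P^{\pi_x}}\big[\mathbb 1[\tau_U=x]\,\sigma(y+R(\tau))\big]}{p(x)} .$$
Taking expectations in Lemma 1 proves the claim. $\square$

### A.5 Transition estimation

Call a known pair *accurate* if its row of $\hat P$ is within total variation distance $\delta/(4H)$ of its row of $P$. Let $T_1\le T$ be the length of Phase 1. Let $\mathcal E$ be the event that all pairs known after $T_1$ episodes are accurate.

**Lemma 7.** *We have $\Pr(\mathcal E^c)\le\delta$ and $\mathbb E[T_1\mathbb 1[\mathcal E]]\le8N^6/\delta^5$. If $\mathcal E$ holds and Phase 2 starts, then $\mathrm{TV}(P^\pi,\hat P^\pi)\le\delta$ for all $\pi\in\Pi$.*

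*Proof.* We may draw the first $n_0$ successors of each pair in advance. Their empirical distribution has expected total variation error at most $\frac12\sqrt{S/n_0}$. Markov's inequality and a union bound give
$$\Pr(\mathcal E^c)\le\frac{2NH}\delta\sqrt{\frac S{n_0}}\le\delta .$$

Suppose that all currently known pairs are accurate. For any policy, the trajectories under $P$ and $\hat P$ can be coupled so that they agree up to the first unknown pair, except with probability $\delta/4$.

An episode of Phase 1 that starts in this situation therefore visits an unknown pair with conditional probability at least $\delta/4$. There are at most $Nn_0$ such visits. Hence the expected number of these episodes is at most $4Nn_0/\delta\le8N^6/\delta^5$. On $\mathcal E$, they include all episodes of Phase 1.

When Phase 1 stops, every policy visits an unknown pair with probability at most $\delta/2$ under $\hat P$. The same coupling gives $\mathrm{TV}(P^\pi,\hat P^\pi)\le\delta/4+\delta/2$. $\square$

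### A.6 Regret bound (Proof of Theorem 3)

Condition on an outcome of Phase 1 in $\mathcal E$. All sums over $t$ below run over Phase 2. Let $g_t$ be the expectation of $\hat g_t$ given the past and $r_t$. Then
$$g_t(x)=c_{U(x)}\,\mathbb E\big[\mathbb 1[\tau_{U(x)}=x]\,\sigma(R_t(\tau)-R_t(\tau'))\big],\qquad\tau\sim P^{\pi_x},\quad\tau'\sim P^{\mu_t'}.$$

Apply Lemma 2 with $y=-R_t(\tau')$ and average over $\tau'\sim P^{\mu_t'}$. Then replace $\hat P$ by $P$ in the expectations over $\tau$. By Lemma 7, this changes the first expectation by at most $\delta$ and the sum by at most $|\mathcal X|N^k\delta\le\varepsilon$. Thus, for all $\pi\in\Pi$,
$$|\mathsf P_t(\pi,\mu_t')-\langle\phi^\pi,g_t\rangle|\le3\varepsilon.\tag{12}$$

We have $\|\hat g_t\|_2\le N^{3k}/\varepsilon=1/\delta$. The diameter of $\mathcal K$ and the norms of its points are at most $N^k$. The standard bound for projected gradient ascent gives
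$$\max_{\phi\in\mathcal K}\sum_t\langle\phi-\phi_t,\hat g_t\rangle\le\frac{N^{2k}}{2\eta}+\frac{\eta T}{2\delta^2}=\frac{N^k\sqrt T}\delta .$$
The vectors $g_t-\hat g_t$ are martingale differences. Hence $\mathbb E\sum_t\langle\phi_t,g_t-\hat g_t\rangle=0$ and $\mathbb E\|\sum_t(g_t-\hat g_t)\|_2\le\sqrt T/\delta$. Combining these facts with (12), we obtain
$$\mathbb E\max_{\pi\in\Pi}\sum_t\big(\mathsf P_t(\pi,\mu_t')-\mathsf P_t(\mu_t,\mu_t')\big)\le6\varepsilon T+\frac{2N^k\sqrt T}\delta.\tag{13}$$

When the algorithm plays $(\mu_t,\mu_t)$, the summand in (13) equals the summand of the regret. For the von Neumann regret, this uses $\mathsf P_t(\mu_t,\mu_t)=1/2$. In a probing episode the two summands differ by at most one, which adds at most $\varepsilon T$ in expectation. Accounting for Phase 1 and for $\mathcal E^c$ by Lemma 7,
$$\mathbb E[\mathrm{Reg}_T]\le8\varepsilon T+\frac{8N^{15k+6}}{\varepsilon^5}+\frac{2N^{4k}\sqrt T}\varepsilon .$$
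Since $k\ge3$ and $N\ge4$, each of the last two terms is at most $\varepsilon T$ when $T\ge N^{18k}/\varepsilon^6$.

For the second claim, (2) gives $\log(N^{18k}/\varepsilon^6)\le\alpha^{-1}\log(1/\varepsilon)$ for all $\varepsilon\le1/2$, with $\alpha$ of the stated order. If $T^{-\alpha}\le1/2$, take $\varepsilon=T^{-\alpha}$. Otherwise the bound $\mathrm{Reg}_T\le T$ suffices. $\square$

## B Proof of the regret lower bound

### B.1 Proof of Theorem 4

We take $c=e^{-80}/256$ and make no attempt to optimize constants. The hypothesis then implies $H\ge2$, so $\beta\ge1/4$. Put $b=B(H-1)/H$, so that $\beta=b(1-1/A)$.

**States and transitions.** Each layer $h\in[H-1]$ has one active state and one idle state. Any additional states are unreachable. From $s_0$, every action leads to either state of layer $1$ with probability $1/2$. The trajectory then stays on that chain until it reaches $s_H$.

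Draw a hidden action sequence $a^*=(a_1^*,\dots,a_{H-1}^*)$ uniformly at random. For an active trajectory $\tau$, let $u(\tau)$ be the fraction of $h\in[H-1]$ with $a_h=a_h^*$.

**Users.** For $y\in[1/A,1]$, let $r_y$ give reward $\mathbb 1[a=a_h^*]$ at the active state of layer $h$, reward $y$ at idle states, and reward zero elsewhere. We will choose a signed measure $\nu$ on $[1/A,1]$ with $k+2$ atoms such that $\int d|\nu|=1$ and $\int d\nu=0$.

In each episode, draw $y$ from $|\nu|$. The reward function is $r_y$ if $\nu(\{y\})>0$, and $1-r_y$ otherwise. Replacing $r_y$ by $1-r_y$ negates all return differences, and $\sigma-1/2$ is odd. Averaged over the user, a comparison therefore behaves as follows.

- Two idle trajectories tie, that is, each wins with probability $1/2$.
- Two active trajectories also tie. Their return difference under $r_y$ does not depend on $y$, and $\int d\nu=0$.
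- An active trajectory $\tau$ beats an idle one with probability $1/2+f(u(\tau))$, where
$$f(u)=\int\sigma(b(u-y))\,d\nu(y).$$

**Choice of the measure.** Let $Y=e^\beta$. We parametrize $y$ by $p=\sigma(b(1/A-y))$, which ranges over $[p_0,1/2]$ with $p_0=1/(1+Y)$. With $v=e^{b(u-1/A)}-1$, we have
$$1-\sigma(b(u-y))=\frac{1-p}{1+pv}.\tag{14}$$
Next write $p=p_0+s(1-z)$ with $z\in[-1,1]$ and $s=(Y-1)/(4(Y+1))$. At $u=1$ we have $v=Y-1$, and
$$\frac{1-p}{1+pv}=\frac{1+1/v}{sv}\cdot\frac1{w-z}-\frac1v,\qquad w=1+\frac{1+p_0v}{sv}=1+\frac{8Y}{(Y-1)^2}.\tag{15}$$
Write $w=\cosh\xi$ with $\xi>0$. Then $\sinh(\xi/2)=1/\sinh(\beta/2)$. Since $\beta\ge1/4$, this gives $\xi\le2/\sinh(\beta/2)\le20e^{-\beta/2}$.

We use a classical formula of Chebyshev (see Timan, 1963, Section 2.11). For $w=\cosh\xi>1$,
$$\min_{\deg Q\le k}\ \max_{|z|\le1}\Big|\frac1{w-z}-Q(z)\Big|=\frac{e^{-k\xi}}{w^2-1}.\tag{16}$$
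By the alternation theorem, the optimal error attains this value with alternating signs at $k+2$ points. Let $\nu$ be the divided-difference functional at these points, normalized so that $\int d|\nu|=1$. It annihilates all polynomials of degree at most $k$ in $z$, and hence in $p$. Its weights alternate in sign, so $|\int(w-z)^{-1}d\nu|$ equals the value in (16).

**The advantage of the best trajectory.** In (15), we have $1+p_0v\le2$, so $1/(sv)\ge(w-1)/2$. Since $w+1\le2e^\xi$, it follows that
$$|f(1)|\ge\frac{e^{-k\xi}}{2(w+1)}\ge\frac14e^{-(k+1)\xi}.$$
Let $\Delta$ be the maximum of $|f|$ over $\{0,1/(H-1),\dots,1\}$. Negating $\nu$ if necessary, we may assume that $f$ equals $\Delta$ at some point $u^*$ of this set. We have shown that
$$\Delta\ge\tfrac14\exp\big(-40k\,e^{-\beta/2}\big).\tag{17}$$

**Flatness near typical trajectories.** For any $u$,
$$\frac{1-p}{1+pv}=(1-p)\sum_{j<k}(-pv)^j+(-pv)^k\,\frac{1-p}{1+pv}.$$
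The first term on the right is annihilated by $\nu$. The last fraction lies in $[0,1]$ by (14), and $p\le1/2$. Hence $|f(u)|\le(|v|/2)^k$. If $b|u-1/A|\le1$, then $|v|\le2b|u-1/A|$, and otherwise we use $|f|\le1$. In both cases,
$$|f(u)|\le(b\,|u-1/A|)^k .$$

Fix an active trajectory $\tau$. Over the choice of $a^*$, the quantity $u(\tau)$ is the mean of $H-1$ independent Bernoulli variables with parameter $1/A$. Integrating Hoeffding's inequality gives
$$\mathbb E\,(u(\tau)-1/A)^{2k}\le\frac{2\,k!}{(2(H-1))^k}\le\Big(\frac k{H-1}\Big)^k.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_{a^*}|f(u(\tau))|\le\gamma:=(B^2k/H)^{k/2}.\tag{18}$$
The hypothesis gives $T\gamma\le c^{k/2}\le e^{-40k}/16$. With (17), this implies
$$T\gamma\le1/4,\qquad\gamma\le\Delta/4.\tag{19}$$

**Regret in one episode.** Define $V(\pi)=\mathbb E_{P^\pi}[f(u(\tau))\mathbb 1[\tau\text{ active}]]$. Every policy is idle with probability $1/2$. Averaged over the user, $\pi$ therefore beats $\pi'$ with probability
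$$\tfrac12+\tfrac12\big(V(\pi)-V(\pi')\big).$$
In particular, the averaged preference over policies is transitive.

Let $\pi^*$ be a deterministic Markov policy that matches a fraction $u^*$ of $a^*$. Then $V(\pi^*)=\Delta/2$. Given $a^*$, the user in episode $t$ is independent of $(\pi_t,\pi_t')$. For both regrets, the $t$-th summand at $\pi^*$ thus has expectation
$$\tfrac12\big(\Delta/2-\mathbb E\,\bar V_t\big),\qquad\bar V_t=\tfrac12\big(V(\pi_t)+V(\pi_t')\big).\tag{20}$$

**Comparison with uninformative feedback.** Run the same algorithm with every $o_t$ replaced by an independent fair coin. This null process is independent of $a^*$. Couple it to the real process, using the same randomness for the learner and the transitions, and a maximal coupling for each bit.

As long as the two processes agree, the bits of episode $t$ differ with probability at most the sum of $|f(u(\tau))|$ over the active trajectories of that episode. Applying (18) to the null process, the probability that the processes ever differ is at most $T\gamma$.

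In the null process, (18) also gives $\mathbb E|\bar V_t|\le\gamma/2$. In the real process, $\bar V_t\le\Delta/2$ always holds. By (19), the real process therefore satisfies
$$\mathbb E\,\bar V_t\le\frac\gamma2+\frac\Delta2\,T\gamma\le\frac\Delta4 .$$
Summing (20) over $t$ shows that the expected regret, averaged over $a^*$, is at least $T\Delta/8$. Some fixed $a^*$ attains this bound, and (17) finishes the proof. $\square$

### B.2 Proof of Theorem 5

Let $X=\min\{H,e^{B/2}\log(1/\varepsilon)\}$.

For the upper bound, Theorem 3 with accuracy $\varepsilon/10$ gives $\log T^*(\varepsilon)=O(k\log N+\log(1/\varepsilon))$, with $k$ as in (2). If $B\le2\log H$, then $k=\tilde O(X)$. Otherwise $X=H$ and $k=O(X)$. In both cases $\log(1/\varepsilon)\le X$.

For the lower bound, let $B'=\min\{B,2\log H\}$. Multiplying all rewards by $B'/B$ turns an instance with parameter $B'$ into an equivalent instance with parameter $B$. We may therefore apply Theorem 4 with $B'$. Since $B'\le\min\{A,H\}$, we have $\beta\ge B'-2$. Take
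$$k=\Big\lfloor\min\Big\{\frac{cH}{e^2B'^2},\ \frac{e^{\beta/2}\log(1/\varepsilon)}{80}\Big\}\Big\rfloor,\qquad T=\lfloor e^k\rfloor .$$
For suitable $H_0$ and $\varepsilon_0$, we have $k\ge1$ and $k=\Omega(X/\log^2H)$. The hypothesis of Theorem 4 holds, and the expected regret is at least $T\sqrt\varepsilon/32>\varepsilon T$. Hence $\log T^*(\varepsilon)\ge k$.

The upper bound allows unknown transitions and adaptive rewards, while the lower bound uses known transitions and i.i.d. rewards. This proves the last statement of the theorem. $\square$
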